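\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{consequence}{Consequence}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\lin}{{\mathrm{lin}}}
\newcommand{\diag}{{\mathrm{diag}}}
\begin{document}

\title{Pivots and minors of the generalized Bruhat decomposition over
$\Z$ and $K[x]$ in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pivots and minors of the generalized Bruhat decomposition}
\institute{}
\maketitle

\begin{abstract}
Let $A$ be a matrix of order $n$ and of any rank over $\Z$ or $K[x]$, with
entries of at most $b$ bits or coefficients. The permutations and the diagonal
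factor of an exact triangular decomposition $A=PLDUQ$, together with any $n$
entries of $L$ and $U$, are computed in $\tO(n^\omega b)$ bit or field
operations. Any $wn$ entries, $1\le w\le n$, take
$\tO(n^\omega w^{3-\omega}b)$, which for $w=n$ matches the worst-case size of
the factors. The algorithm is Las Vegas over $\Z$ and deterministic over $K[x]$.
\end{abstract}

\section{Introduction}

A Bruhat decomposition expresses a nonsingular matrix over a field as a product
of two upper triangular matrices with a permutation matrix between them.
Grigoriev \cite{Gr} extended this notion to singular matrices. Malaschonok
\cite{Ma13} proved that a fraction-free version, the exact triangular
decomposition $A=PLDUQ$, exists over every commutative domain $R$. We recall its
definition in Section~7. As in Bareiss elimination \cite{Ba,MJK}, one can take
minors of $A$ for the entries of $L$ and $U$. The nonzero entries of $D$ are then
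$(\alpha_{t-1}\alpha_t)^{-1}$, where $\alpha_1,\alpha_2,\ldots$ are nested minors.

Let $\omega$ be an admissible exponent of matrix multiplication. In \cite{Ma13}
the factors are found with $O(n^\omega)$ operations in $R$ when the leading
minors do not vanish, and in \cite{Ma20,Ma25} for all matrices. Over a field, the
permutations are described by the rank profile matrix, which is computed within
the same bound in \cite{DPS}.

These bounds count an operation in $R$ as one step. But if the entries of $A$ have
$b$ bits or coefficients, its minors have about $nb$, and fast fraction-free
elimination takes time $\tO(n^{\omega+1}b)$ \cite{St00}. A single determinant
costs only $\tO(n^\omega b)$, by a Las Vegas algorithm over $\Z$ \cite{St05} and
deterministically over $K[x]$ \cite{LNZ}. The factor $D$ contains up to $n$
determinants, so this route also leads to $\tO(n^{\omega+1}b)$. We know of no
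better published bound for $D$.

In this paper we remove the extra factor $n$ for $R=\Z$ and $R=K[x]$. The matrices
$P$, $Q$, $D$ and any $n$ entries of $L$ and $U$ are obtained in time
$\tO(n^\omega b)$, with no condition on the rank or on the leading minors. More
generally, $wn$ entries cost $\tO(n^\omega w^{3-\omega}b)$. For $w=n$ this is
$\tO(n^3b)$, and no algorithm can write out an exact triangular decomposition
faster, apart from logarithmic factors. Over $\Z$ the answer is always correct
and the bounds refer to expected time. Over $K[x]$ the algorithm is
deterministic.

A block recursion passes through Schur complements of order $k$ with entries of
length about $nb$. We store each of them implicitly, by a matrix over $R$ of
order about $k$ with entries of length about $nb/k$. The main new tool is a
compression algorithm which restores this format after every halving of $k$.
Over $K[x]$ it uses minimal kernel bases, trading dimension for degree as in
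\cite{JV,LNZ}. Over $\Z$ the analogue would be lattice reduction. We avoid it by
a random change of basis, which makes the matrix bounded and makes its fractional
part a sum of a few terms of rank one.

Several ideas come from earlier work. Eberly, Giesbrecht and Villard \cite{EGV}
showed that a random integer matrix has few nontrivial invariant factors, and
used random right-hand sides to find them. Outer product formulas for the
fractional part of an inverse appear in \cite{St15,BLS}. Cutting long entries into
blocks of digits is the partial linearization of \cite{GSSV,BLS}. Our recursion
over a list of requested entries resembles algorithms with lookahead \cite{SM}.

\section{Triangular decomposition and realizations}

Let $R$ be a commutative domain with field of fractions $F$, and let $A$ be a
rectangular matrix of rank $r$ over $R$. We write $A[I,J]$ for the submatrix
given by the index lists $I,J$, and a colon for the list of all indices. If
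$A[I,J]$ is nonsingular, put
\[
A/(I,J)=A-A[:,J]\,A[I,J]^{-1}A[I,:].
\]
This matrix is zero in the rows $I$ and the columns $J$. Its remaining part is the
Schur complement of $A[I,J]$. Two successive Schur complements amount to one,
taken for the combined block. For concatenated lists we have the classical
identity
\begin{equation}\label{schur}
\det A[II',JJ']=\det A[I,J]\cdot\det\big((A/(I,J))[I',J']\big).
\end{equation}

Put $S_0=A$. For $t=1,\ldots,r$ let the {\em pivot} $(i_t,j_t)$ be the position of
the first nonzero entry in the first nonzero row of $S_{t-1}$, and let
$S_t=S_{t-1}/(i_t,j_t)$. Each step lowers the rank by one, so $S_r=0$. Define
\begin{equation}\label{minors}
\begin{gathered}
\alpha_0=1,\qquad \alpha_t=\alpha_{t-1}S_{t-1}[i_t,j_t],\\
l_{it}=\alpha_{t-1}S_{t-1}[i,j_t],\qquad u_{tj}=\alpha_{t-1}S_{t-1}[i_t,j].
\end{gathered}
\end{equation}
By (\ref{schur}), each of these elements is zero or, up to sign, a minor of $A$.
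The next statement is known (see \cite{Ba,DPS,Ma20}).

\begin{theorem}[Decomposition by minors]\label{known}
Let $\cL$ be the identity matrix with each column $i_t$ replaced by $(l_{it})_i$,
and let $\cU$ be the identity matrix with each row $j_t$ replaced by
$(u_{tj})_j$. Let $\cD$ have the entries $(\alpha_{t-1}\alpha_t)^{-1}$ at the
pivots and zeros elsewhere. Then $A=\cL\cD\cU$, and $\cL$, $\cU$ are nonsingular
lower and upper triangular matrices over $R$.
\end{theorem}

\begin{proof}
We have $(S_{t-1}-S_t)[i,j]=l_{it}u_{tj}/(\alpha_{t-1}\alpha_t)$, and summation
over $t$ gives the product. The choice of the pivot gives $l_{it}=0$ for $i<i_t$
and $u_{tj}=0$ for $j<j_t$. Finally, $l_{i_tt}=u_{tj_t}=\alpha_t\ne0$. \qed
\end{proof}

The {\em column rank profile} of a matrix is the set of columns which are not
linear combinations of earlier columns. The row rank profile is defined likewise.

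\begin{consequence}\label{prof}
The pivot rows and the pivot columns form the two rank profiles. Deleting other
rows and columns does not change the pivots.
\end{consequence}

Indeed, the triangular factors preserve the rank of the first $i$ rows and of the
first $j$ columns. The second claim follows from the rule that selects the pivots.

From now on $R$ is $\Z$ or $K[x]$, where $K$ is a field. An element $a$ has
{\em length} at most $b$ if $|a|<2^b$ or $\deg a<b$, respectively. Time means bit
operations or operations in $K$, and for a randomized algorithm it means expected
time. The sign $\tO$ hides a fixed power of the logarithm of the parameters.
Logarithms are binary, and $2<\omega\le3$. Arithmetic and greatest common
divisors take softly linear time \cite{GG}.

We use three published results. In (F1) and (F3) the matrix has at most $\mu$ rows
and columns, and its entries have length at most $\beta$.
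\begin{description}
\item[(F1)] Over $\Z$, Las Vegas algorithms find the rank \cite{St09} and solve
exactly a nonsingular system whose right-hand side has entries of length at most
$\beta$ \cite{St05}, in time $\tO(\mu^\omega\beta)$.
\item[(F2)] The Smith form of a matrix of order $m$ over $\Z/(s)$, with
transformation matrices, is found in time $m^{O(1)}\tO(\log s)$ \cite{St00}.
\item[(F3)] Over $K[x]$, the column rank profile and a minimal basis of the left
kernel are found deterministically in time $\tO(\mu^\omega\beta)$. The row degrees
of this basis have sum at most $\mu\beta$ \cite[Theorems 3.3, 4.1]{LNVZ}. Here
minimal means that this sum is least possible. The maximal minors of such a basis
are coprime, and their largest degree equals the sum \cite{Fo}.
\end{description}

\begin{definition}
A matrix $X$ over $F$ has {\em height} at most $h$ if there is a nonzero
$\alpha\in R$ whose product with every minor of $X$, including the empty minor
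$1$, is an element of $R$ of length at most $h$.
\end{definition}

Let $A$ have at most $n$ rows and columns and entries of length at most $b$. By
(\ref{schur}), every submatrix of a Schur complement in $A$ has height at most
\begin{equation}\label{h}
h=n(b+\lceil\log n\rceil+1).
\end{equation}

\begin{definition}
A {\em realization} of $X$ is a block matrix over $R$
\begin{equation}\label{real}
\begin{pmatrix}\bM&\bB\\ \bC&\bD\end{pmatrix}
\quad\text{with}\quad X=\bD-\bC\bM^{-1}\bB .
\end{equation}
The {\em state block} $\bM$ is nonsingular or empty. For a given $h$, the
realization is {\em $k$-short} if it has at most $c_1k\log^2(2h)$ rows and columns
and entries of length at most $c_1(h/k+\log 2h)$. Here $c_1$ is a sufficiently
large absolute constant.
\end{definition}

The following operations need no arithmetic. To realize a submatrix of $X$, delete
rows and columns. To realize a Schur complement in $X$, move rows and columns into
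the state block. To border $X$ by entries from $R$, border $\bD$ by them and
extend $\bB$ and $\bC$ by zeros.

\section{Compression algorithm}

\noindent
{\it Input:} a realization (\ref{real}) of $X\in F^{a\times e}$ and integers $k,h$
such that $1\le a,e\le k\le h$ and $X$ has height at most $h$.

\noindent
{\it Output:} a $k$-short realization of $X$.

\subsection*{The case $R=\Z$}

Let $c_0$ be a sufficiently large absolute constant, and put
\[
c=\lceil c_0\log 2h\rceil,\quad m=c(c+1),\quad
h_1=h+k(c+2+\lceil\log k\rceil),\quad z=2^{\lfloor h_1/k\rfloor+1}.
\]

\noindent
1. Choose $\Gamma=(\Gamma_1\ \Gamma_2)\in\{0,\ldots,2^c-1\}^{e\times(e+a)}$,
$\Omega\in\{0,1\}^{e\times m}$ and $\Omega'\in\{0,1\}^{m\times(e+a)}$ uniformly and
independently. Form
\[
N=\begin{pmatrix}\bM&\bB&0\\ \bC&\bD&-I_a\\ 0&\Gamma_1&\Gamma_2\end{pmatrix}
\]
and restart if it is singular. Let $T$ denote the block of $N^{-1}$ in the last
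$e+a$ rows and the last $e$ columns. This block is not computed.

\smallskip\noindent
2. Find $T\Omega$ and $\Omega'T$ by solving $2m$ linear systems with $N$ and its
transpose. Let $s$ be the least common denominator of $T\Omega$. Restart if
$s>2^{h_1}$ or if $s\Omega'T$ is not integral. Find matrices $V$ and $Y$ with
entries in $[0,s)\cap\Z$ such that
\begin{equation}\label{cong}
V\equiv sT\Omega,\qquad (s\Omega'T\Omega)Y\equiv s\Omega'T\pmod s ,
\end{equation}
and restart if there is no such $Y$.

\smallskip\noindent
3. For $0\le u<z^k$ let $\lambda(u)$ be the row of the $k$ digits of $u$ in base
$z$, lowest first. For $0\le y<s$ let $\varphi(y)$ be the column of the fractional
parts of $z^ly/s$, $l=0,\ldots,k-1$. Put
\[
M_s=\begin{pmatrix}z&-1&&\\ &\ddots&\ddots&\\ &&z&-1\\
\sigma_0&\cdots&\sigma_{k-2}&\sigma_{k-1}\end{pmatrix},\qquad
\tau(y)=M_s\varphi(y),
\]
where $(\sigma_0,\ldots,\sigma_{k-1})=\lambda(s)$. Form the block matrices
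\[
M'=\diag(M_s,\ldots,M_s)\ \ (m\text{ blocks}),\qquad
C'=(\lambda(V_{il})),\qquad B'=(\tau(Y_{lj})).
\]

\noindent
4. Draw random primes $q$ until $N$ is invertible modulo $q$. Let $q^\nu$ be the
least power exceeding $2(mkz+1)$. Compute the matrix $Z$ of absolutely least
residues of $T-C'M'^{-1}B'$ modulo $q^\nu$. Restart if an entry exceeds $mkz+1$ in
absolute value.

\smallskip\noindent
5. Split $C'$ and $Z$ into their first $e$ and last $a$ rows, and form
\begin{equation}\label{new}
\begin{pmatrix}\bM_*&\bB_*\\ \bC_*&\bD_*\end{pmatrix}=
\left(\begin{array}{cc|c}M'&-B'&0\\ C'_1&Z_1&-I_e\\ \hline C'_2&Z_2&0
\end{array}\right).
\end{equation}
Check that $\bM_*$ is nonsingular and that the rank of
\begin{equation}\label{test}
\begin{pmatrix}\bM&0&\bB\\ 0&\bM_*&\bB_*\\ \bC&-\bC_*&\bD-\bD_*\end{pmatrix}
\end{equation}
is the sum of the orders of $\bM$ and $\bM_*$. If so, return (\ref{new}).
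Otherwise restart.

\subsection*{The case $R=K[x]$}

Let $Y$ be a polynomial matrix with column degrees $d_j$, and let $\delta\ge1$.
Write its column $j$ as $\sum_{l}Y_{jl}x^{l\delta}$, where
$0\le l\le d_j/\delta$ and $\deg Y_{jl}<\delta$. Denote by $\lin(Y,\delta)$ the
coefficient matrix of the linear forms
\[
\xi_{jl}-x^\delta\xi_{j,l-1}\quad(l\ge1),\qquad \sum\nolimits_{j,l}Y_{jl}\xi_{jl},
\]
with the variables $\xi_{j0}$ placed last. It is a realization of $Y$ of degree at
most $\delta$. Its state block is unit triangular, of order at most
$\sum_jd_j/\delta$. Let $\beta$ bound the lengths in (\ref{real}).

\smallskip\noindent
1. Compute a minimal basis of the right kernel of
$\begin{pmatrix}\bM&\bB&0\\ \bC&\bD&-I_a\end{pmatrix}$. Let $Y$ consist of its last
$e+a$ rows.

\smallskip\noindent
2. Compute a minimal basis of the left kernel of $\lin(Y,\beta)$. Let
$E=(E_1\ E_2)$ consist of its last $e+a$ columns.

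\smallskip\noindent
3. Realize $E$ by $\lin(E^T,\lceil h/k\rceil)^T$. Return the resulting realization
of the Schur complement of $E_2$ in
$\begin{pmatrix}E_2&E_1\\ I_a&0\end{pmatrix}$.

\section{Proof of the correctness of the compression algorithm}

We begin with three lemmas for $R=\Z$. The {\em graph} of $X$ is the column space
of $\binom{I_e}{X}$. Let $G$ be the subgroup of $(\Q/\Z)^{e+a}$ generated by the
columns of $T$.

\begin{lemma}[Random basis]\label{basis}
With probability at least $1-(k+4k^2+kh_1)2^{-c}$ the following hold. The matrix
$N$ is nonsingular, and the columns of $T$ are a basis of the graph of $X$. All
entries of $T$ have absolute value at most $1$. Moreover, $|G|\le2^{h_1}$ and
$\dim G/pG\le c+1$ for every prime $p$.
\end{lemma}

\begin{proof}
Let the columns of $W$ be a basis of the lattice of all integer points of the
graph. The maximal minors of $W$ are coprime, so $W$ has rank $e$ modulo every
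prime. They are proportional to the maximal minors of $\binom{I_e}{X}$, which are
the minors of $X$ up to sign. Hence their absolute values are less than $2^h$. For
every matrix $\Gamma^*$ in the range of $\Gamma$, the Cauchy--Binet formula gives
\begin{equation}\label{cb}
|\det\Gamma^*W|\le 2^{2k}\,k!\,2^{ck}\,2^h\le2^{h_1}.
\end{equation}

The first two block rows of $N$ annihilate a vector $(\xi,x,y)$ exactly when
$\xi=-\bM^{-1}\bB x$ and $y=Xx$. Therefore $N$ is nonsingular exactly when
$f=\det\Gamma W\ne0$, and in that case
\[
T=W(\Gamma W)^{-1}.
\]
As a polynomial in $\Gamma$, $f$ is nonzero and has degree $e$. By the
Schwartz--Zippel lemma it vanishes with probability at most $k2^{-c}$.

Fix all entries of $\Gamma$ except $\gamma=\Gamma_{ji}$. Then $f=f_1\gamma+f_0$,
and the formula for the derivative of a determinant gives
\[
T_{ij}=\frac1f\,\frac{\partial f}{\partial\gamma}=\frac{f_1}{f_1\gamma+f_0}.
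\]
This exceeds $1$ in absolute value for at most two integers $\gamma$. There are at
most $2k^2$ entries, so this event contributes at most $4k^22^{-c}$.

By the choice of $W$, an integer vector $y$ has $Ty$ integral exactly when
$y\in\Gamma W\Z^e$. Thus $G\cong\Z^e/\Gamma W\Z^e$. So $|G|=|f|\le2^{h_1}$, and
$\dim G/pG$ is the corank of $\Gamma W$ modulo $p$.

To bound this corank, fix the first $i$ rows of $\Gamma$, and suppose that the
first $i$ rows of $\Gamma W$ are independent over $\Q$. Complete the fixed rows by
unit vectors to a matrix $\Gamma^*$ with $\det\Gamma^*W\ne0$. Every prime modulo
which the $i$ rows of $\Gamma W$ are dependent divides this determinant. By
(\ref{cb}) there are at most $h_1$ such primes.

Let $p$ be one of them, and let $i<l\le e-c$. Row $l$ of $\Gamma W$ depends on the
earlier rows modulo $p$ only if row $l$ of $\Gamma$ falls into a subspace of
codimension at least $e-l+1$, determined by the earlier rows. An entry of $\Gamma$
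takes any given residue with probability at most $1/2$. So this has probability at
most $2^{-(e-l+1)}$, and the sum over $l$ is at most $2^{-c}$. Summation over $p$
and $i$ gives $kh_12^{-c}$. If $f\ne0$ and none of these events occurs, then modulo
any prime at most one of the first $e-c$ rows depends on earlier rows. The corank
is then at most $c+1$. \qed
\end{proof}

\begin{lemma}[Fractional part]\label{frac}
Let $\Gamma$ satisfy the conclusions of Lemma~\ref{basis}. With probability at
least $1-2h_1(c+1)2^{-c}$, step~2 does not restart and $T-VY/s$ is integral.
\end{lemma}

\begin{proof}
Let $p$ be one of the at most $h_1$ primes dividing $|G|$, and let $G[p]$ be the
subgroup killed by $p$. We have two surjective linear maps over $\Z/(p)$. The first
sends a column $y$ to the class of $Ty$ in $G/pG$. The second sends a row to the
linear form that it defines on $G[p]$. Both targets have dimension at most $c+1$.

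The image of a random vector of zeros and ones avoids a given proper subspace with
probability at least $1/2$. Divide the $m$ columns of $\Omega$ into $c+1$ batches
of $c$, and do the same with the rows of $\Omega'$. Unless the span of the images
is already full, each batch enlarges it with probability at least $1-2^{-c}$. So,
with the stated probability, both targets are spanned for every $p$. Then the
columns of $T\Omega$ generate $G$, and $\Omega'$ is injective on $G$.

The first property shows that $s$ is the exponent of $G$ and that (\ref{cong}) is
solvable. For any solution $Y$, the columns of $T-T\Omega Y$ represent elements of
$G$ annihilated by $\Omega'$. By the second property they are integral. \qed
\end{proof}

\begin{lemma}[Digits]\label{dig}
We have $\det M_s=\pm s$. For integers $u,y\in[0,s)$, the column $\tau(y)$ has
integer entries in $[0,kz)$. The number $\lambda(u)M_s^{-1}\tau(y)$ lies in
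$[0,kz)$ and differs from $uy/s$ by an integer.
\end{lemma}

\begin{proof}
Number the columns of $M_s$ from $0$, and add $z^l$ times column $l$ to column $0$
for all $l\ge1$. That column becomes $(0,\ldots,0,s)^T$, which gives the
determinant. The first $k-1$ entries of $\tau(y)$ are the first digits of $y/s$
after the point. For any $0\le u<z^k$, the number $\lambda(u)\varphi(y)$ lies in
$[0,kz)$ and is congruent to $uy/s$ modulo $\Z$. For $u=s$ it is the last entry of
$\tau(y)$, which is therefore an integer. For $u<s$ this is the last claim. \qed
\end{proof}

\begin{theorem}\label{corr}
The compression algorithm returns a $k$-short realization of $X$. Over $\Z$ each
attempt succeeds with probability at least $1/2$.
\end{theorem}

\begin{proof}
(1) Let $R=\Z$. The Schur complement of $\diag(\bM,\bM_*)$ in (\ref{test}) is the
difference between $X$ and the matrix realized by (\ref{new}). So any returned
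answer is correct. It has at most $(m+2)k$ rows and columns and entries bounded by
$mkz+1$, so it is $k$-short.

Since $k\le h$ and $h_1=O(h\log 2h)$, for large $c_0$ the conclusions of
Lemmas~\ref{basis} and~\ref{frac} hold together with probability at least $1/2$.
Assume that they do. By Lemma~\ref{dig}, the matrix $T-C'M'^{-1}B'$ is integral and
its entries are bounded by $mkz+1$. Since $s$ divides $\det N$, both $N$ and $M'$
are invertible modulo $q^\nu$. So step~4 finds exactly this matrix.

Split $T$ into $T_1$ and $T_2$ as in step~5. Its columns are a basis of the graph,
so $T_1$ is nonsingular and $X=T_2T_1^{-1}$. Eliminating $M'$ from (\ref{new})
leaves $\begin{pmatrix}T_1&-I_e\\ T_2&0\end{pmatrix}$, and eliminating $T_1$ then
leaves $X$. Thus both checks succeed.

(2) Let $R=K[x]$. The columns of $Y$ span the graph of $X$ over $F$. The state
block of $\lin(Y,\beta)$ is unimodular. Hence the map $(\eta,v)\mapsto v$ is an
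isomorphism from the left kernel of $\lin(Y,\beta)$ onto that of $Y$. The kernel
equations read
\[
x^\beta\eta_{j,l+1}=\eta_{jl}+vY_{jl},\qquad\eta_{j0}=0,
\]
and induction on $l$ gives $\deg\eta\le\deg v$. So the isomorphism preserves
degrees, and $E$ is a minimal basis of the left kernel of $Y$.

It follows that $E=E_2(-X\ \ I_a)$ with $E_2$ nonsingular. The maximal minors of
$E$ are coprime and, up to signs, proportional to the minors of $X$. So their
degrees are less than $h$, and by (F3) the row degrees of $E$ have sum less than
$h$. Step~3 therefore gives a realization of $-E_2^{-1}E_1=X$ with at most $3k$
rows and columns and of degree at most $\lceil h/k\rceil$. \qed
\end{proof}

The size of the output depends only on $k$ and $h$, and not on the input
realization. For this reason logarithmic factors do not accumulate in a recursion.

\section{LDU algorithm}

The algorithm consists of three procedures. In each of them a call has a level
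$k$, which is a power of two and is halved in every recursive step. For an input
with at most $n$ rows and columns, the first level $k_0$ satisfies $n\le k_0<2n$.
The height bound is given by (\ref{h}), and the input is its own realization.

\subsection*{Procedure PROFILE}

\noindent
{\it Input:} a matrix $E$ over $R$.\quad {\it Output:} its column rank profile.

\smallskip\noindent
Over $K[x]$ apply (F3). Over $\Z$ run the following recursion on $H=E^TE$, with
the height bound for this matrix. At level $k$ the matrix $H$ has order at most $k$.

\smallskip\noindent
1. If $H$ has order one, evaluate it and select its index if $H\ne0$.

\noindent
2. Otherwise split the indices into two consecutive halves. Compress the leading
diagonal block with parameter $k/2$. A recursive call selects a set $I$.

\noindent
3. Compress the trailing diagonal block of $H/(I,I)$ with parameter $k/2$, and make
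a second recursive call. Return the indices selected by both calls.

\subsection*{Procedure PIVOTS}

\noindent
{\it Input:} a matrix $A$ over $R$.\quad {\it Output:} its pivots.

\smallskip\noindent
Find the two rank profiles of $A$ by PROFILE. Run the following recursion on the
nonsingular submatrix $S$ which they determine.

\smallskip\noindent
1. If $S$ has order one, return the position of its entry.

\noindent
2. Otherwise let $I$ be the upper half of the rows. Apply PROFILE to the
realization of $S[I,:]$, and let $J$ be the selected columns outside the state block.

\noindent
3. Compress $S[I,J]$ and its Schur complement in $S$ with parameter $k/2$. Return
the pivots given by recursive calls on these two matrices.

\subsection*{Procedure ENTRIES}

\noindent
{\it Input:} a matrix $A$ over $R$ with the pivots $(1,1),\ldots,(r,r)$, and a set
of requests $(t,j)$ with $t\le r$ and $t\le j$.

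\noindent
{\it Output:} the entries $S_{t-1}[t,j]$ for all requests.

\smallskip\noindent
A call of level $k$ receives an interval $I=\{t'+1,\ldots,t''\}$ and a set $J$,
each with at most $k$ elements. It also receives requests from $I\times J$ and a
realization of $S_{t'}[I,I\cup J]$. The first call has $I=\{1,\ldots,r\}$, and its
$J$ consists of all columns.

\smallskip\noindent
1. If $k=1$, evaluate the requested entry.

\noindent
2. Otherwise cut $I$ into consecutive intervals $I_1,I_2$ of at most $k/2$ elements.
For $i=1,2$, take the columns which occur in requests with $t\in I_i$. Divide them
into groups of exactly $k/2$ columns and at most one smaller nonempty group.

\noindent
3. Make a recursive call for every pair of an interval $I_i$ and one of its groups,
with the requests which belong to that pair. For $i=1$ the required matrix is a
submatrix of the current one. For $i=2$ it is a submatrix of the Schur complement of
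the block $[I_1,I_1]$. Compress it with parameter $k$ before the call.

\begin{theorem}
The three procedures are correct.
\end{theorem}

\begin{proof}
Every matrix to be compressed is a submatrix of a Schur complement in the initial
matrix of its recursion. So the height bound is valid.

In PROFILE, $H$ is always the Gram matrix of consecutive columns of $E$, projected
onto the orthogonal complement of all columns before them. Indeed, by induction the
vectors selected in step~2 are a basis of the span of the first half. Hence $H[I,I]$
is nonsingular or empty, and passing to $H/(I,I)$ projects this span away. In step~1
the projection is nonzero exactly when the column belongs to the profile.

In PIVOTS, the first reduction is justified by Consequence~\ref{prof}. Row
operations turn a realization of $X=S[I,:]$ into
$\begin{pmatrix}\bM&\bB\\0&X\end{pmatrix}$, so $J$ is the column rank profile of
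$X$. The pivots of $S$ in the rows $I$ are the pivots of $X$, and by
Consequence~\ref{prof} they are those of $S[I,J]$. Their elimination leaves
$S/(I,J)$, which has the other pivots. Both matrices in step~3 are nonsingular.

In ENTRIES, the block $S_{t'}[I_1,I_1]$ is nonsingular by (\ref{schur}), and its
elimination gives the corresponding part of $S_{t'+|I_1|}$. Since $t\le j$, no
request for $I_2$ uses a column from $I_1$. So every call receives the stated
matrix. \qed
\end{proof}

\section{Complexity}

\begin{theorem}\label{costc}
If the input realization has at most $\mu$ rows and columns and entries of length
at most $\beta$, compression takes time $\tO((\mu+k)^\omega(\beta+h/k))$.
\end{theorem}

\begin{proof}
Over $K[x]$, the column degrees of $Y$ have sum at most $2\mu\beta$. So
$\lin(Y,\beta)$ has $O(\mu)$ rows and columns, and we apply (F3) twice.

Over $\Z$ it suffices to bound one attempt. The matrix $N$ has order at most $\mu+k$
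and entries of length at most $\beta+c$. Steps~1 and~2 use (F1) $O(m)$ times. They
also make $\tO(\mu+k)$ operations on numbers of length $\tO((\mu+k)\beta)$. By (F2),
the congruence (\ref{cong}) costs $\tO(kh)$.

In step~3, one division gives the binary expansion of $y/s$ to $O(h_1)$ places. From
it we read the first $k-1$ entries of $\tau(y)$ and every entry of $\varphi(y)$ with
error less than $1/(4kz)$. The last entry of $\tau(y)$ is then found by rounding.
So this step costs $\tO(kh)$.

In step~4, a prime of logarithmic length not dividing $\det N$ is found after $O(1)$
expected trials \cite[Theorem 18.10]{GG}. We invert $N$ and $M'$ modulo $q$ and lift
by Newton iteration. The products in this step and the two rank computations of
step~5 involve matrices of size $\tO(\mu+k)$ with entries of length
$\tO(\beta+h/k)$. \qed
\end{proof}

\begin{theorem}\label{costl}
Let the input have at most $n$ rows and columns and entries of length at most $b$.
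Then PROFILE and PIVOTS take time $\tO(n^\omega b)$. With $O(wn)$ requests,
$1\le w\le n$, ENTRIES takes time $\tO(n^\omega w^{3-\omega}b)$.
\end{theorem}

\begin{proof}
At level $k$ a realization has $\tO(k)$ rows and columns and entries of length
$\tO(h/k)$. By Theorem~\ref{costc}, a compression costs $\tO(k^{\omega-1}h)$. For a
matrix of order one, fraction-free elimination in the realization gives the value
within the same bound. In all three procedures $h=\tO(nb)$.

PROFILE has at most $k_0/k$ calls of level $k$. Together with the product $E^TE$,
its cost is
\[
\sum_k (k_0/k)\,\tO(k^{\omega-1}h)=\tO(n^\omega b).
\]
Consequently, PROFILE applied to a realization of level $k$ costs
$\tO(k^{\omega-1}h)$, and the same sum bounds PIVOTS.

Let ENTRIES have $g_k$ calls of level $k$. A call makes at most four recursive
calls, so $g_k\le(k_0/k)^2$. The calls of one level have disjoint sets of requests,
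and a full group at level $k$ accounts for at least $k$ requests. Each call of level
$2k$ produces at most two groups which are not full. Hence
\[
g_k\le 2g_{2k}+O(wn/k),\qquad\text{and so}\qquad g_k=O\big((wn/k)\log 2n\big).
\]
We use the last bound for $k\le n/w$ and the first bound for $k>n/w$. The cost of
level $k$ is then $\tO(wnk^{\omega-2}h)$ or $\tO(n^2k^{\omega-3}h)$, respectively.
In both ranges this is $\tO(n^{\omega-1}w^{3-\omega}h)$. There are $O(\log 2n)$
levels. \qed
\end{proof}

\section{The exact triangular decomposition}

\begin{definition}[Malaschonok \cite{Ma13}]
Let $A$ have rank $r$ over a commutative domain $R$. An equality $A=PLDUQ$ is an
{\em exact triangular decomposition} if the following hold.
\begin{itemize}
\item $P$ and $Q$ are permutation matrices.
\item $L$ and $PLP^T$ are nonsingular and lower triangular over $R$.
\item $U$ and $Q^TUQ$ are nonsingular and upper triangular over $R$.
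\item $D=\diag(d_1^{-1},\ldots,d_r^{-1},0,\ldots,0)$ with nonzero $d_t\in R$.
\end{itemize}
\end{definition}

Choose $P$ and $Q$ so that $\widehat A=P^TAQ^T$ begins with the rows
$i_1,\ldots,i_r$ and the columns $j_1,\ldots,j_r$ of $A$. The other rows and columns
keep their order. With the factors of Theorem~\ref{known}, put
\begin{equation}\label{etd}
L=P^T\cL P,\qquad D=P^T\cD Q^T,\qquad U=Q\,\cU Q^T .
\end{equation}
The matrix $S_{t-1}$ vanishes in the earlier pivot rows and columns, so $L$ and $U$
are triangular. Thus (\ref{etd}) is an exact triangular decomposition, with
$d_t=\alpha_{t-1}\alpha_t$.

\begin{theorem}[Main theorem]\label{main}
Let $R$ be $\Z$ or $K[x]$. Let $A$ be a matrix over $R$ of any rank, with at most
$n$ rows and columns and entries of length at most $b$. For its exact triangular
decomposition (\ref{etd}) the following bounds hold.
\begin{enumerate}
\item[(a)] The matrices $P$, $Q$, $D$, all minors $\alpha_1,\ldots,\alpha_r$, and
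any $n$ prescribed entries of $L$ and $U$ are computed in time $\tO(n^\omega b)$.
\item[(b)] For $1\le w\le n$, the same data with any $wn$ prescribed entries of each
of $L$ and $U$ are computed in time $\tO(n^\omega w^{3-\omega}b)$.
\end{enumerate}
Over $\Z$ the algorithm is Las Vegas, and time is the expected number of bit
operations. Over $K[x]$ it is deterministic, and time is the number of operations
in $K$.
\end{theorem}

\begin{proof}
Part (a) is the case $w=1$ of (b). PIVOTS gives $r$, $P$ and $Q$. The leading minors
of $\widehat A$ are $\alpha_1,\ldots,\alpha_r$, so its pivots are
$(1,1),\ldots,(r,r)$.

Apply ENTRIES to $\widehat A$. The requests are all pairs $(t,t)$ with $t\le r$ and
the prescribed positions $(t,j)$ of $U$ with $t\le r$ and $t\le j$. The other entries
of $U$ are known zeros and ones. Formulas (\ref{minors}) now give the minors
$\alpha_t$ one after another, then $D$, and then the prescribed entries of $U$. This
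takes $O(wn)$ operations on elements of length $O(h)$, and
$wnh=\tO(n^\omega w^{3-\omega}b)$ because $w\le n$. The entries of $L$ are obtained
in the same way from $\widehat A^T$. Theorem~\ref{costl} completes the proof. \qed
\end{proof}

For $w=n$ all five factors are obtained in time $\tO(n^3b)$. The next statement shows
that part (a) cannot be extended to all entries when $\omega<3$, even by choosing a
different decomposition.

\begin{proposition}
For $n\ge4$ and $b\ge2$ there is a matrix of order $n$ with entries of length at most
$b$ such that, in each of its exact triangular decompositions, the entries of $U$
have total length $\Omega(n^3b)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor n/2\rfloor$, and let $\theta$ be $2^{b-1}$ or $x^{b-1}$. Denote the
unit rows by $e_i$ and put $f=e_{k+1}+\cdots+e_n$. Let $A$ have the first row
$e_1+f$, the rows $e_i-\theta e_{i-1}$ for $2\le i\le k$, and the rows $e_i$ for
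$i>k$. All its leading minors equal $1$.

Write any exact triangular decomposition as $A=(PLP^T)(PDQ)(Q^TUQ)$. The same
equality holds for the leading blocks of each order. So all leading blocks of the
monomial matrix $PDQ$ are nonsingular, and it is diagonal. Hence row $i$ of $Q^TUQ$ is
a combination of the first $i$ rows of $A$ which vanishes in the first $i-1$
positions. For $i\le k$ it must be $\gamma_i(e_i+\theta^{i-1}f)$ with a nonzero
$\gamma_i\in R$. This row has at least $n/2$ entries of length at least $(i-1)(b-1)$,
and we sum over $i$. \qed
\end{proof}

\begin{consequence}[Bruhat decomposition]
For $A$ as in Theorem~\ref{main}, the weighted permutation factor of a generalized
Bruhat decomposition is computed in time $\tO(n^\omega b)$.
\end{consequence}

Indeed, let $\Sigma$ reverse the order of the rows. If $\Sigma A=\cL\cD\cU$, then
$A=(\Sigma\cL\Sigma)(\Sigma\cD)\cU$, and both outer factors are upper triangular.

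The theorem also carries over to multivariate polynomial rings and to rings of
algebraic integers.

\begin{consequence}[Other domains]
Let $R_0$ be $\Z$ or $K[x]$, and let $B=R_0[x_1,\ldots,x_v]$ with $v\ge0$. Fix a
commutative domain $R\supseteq B$ which is a free $B$-module with a basis
$e_1=1,e_2,\ldots,e_g$. Suppose that the coordinates of the entries of $A$ have degree
at most $d$ in each $x_l$, where $d\ge1$, and coefficients of length at most $b$.
Then Theorem~\ref{main} holds over $R$, with the time multiplied by $(nd)^v$.
\end{consequence}

\begin{proof}
For $y\in F$ let $\rho(y)$ be the matrix whose row $i$ lists the coordinates of
$e_iy$. The map $\rho$ is a ring embedding, and we apply it entrywise to matrices.
Nonzero blocks are nonsingular. So the next $g$ pivots of $\rho(S_{t-1})$ lie in the
block $(i_t,j_t)$, and their elimination gives $\rho(S_t)$. Thus the pivots of
$\rho(A)$ determine those of $A$.

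Let $\nu_t\in B$ be the pivot minor of $\rho(A)$ of order $gt$. The row $u$ of
$\rho(A)$ with number $g(t-1)+1$ in (\ref{minors}) lists the coordinates of the
elements $y_{tj}=\nu_{t-1}S_{t-1}[i_t,j]$. They satisfy
\begin{equation}\label{back}
\nu_{t-1}u_{tj}=\alpha_{t-1}y_{tj}.
\end{equation}

Expansion of determinants bounds the minors of $\rho(A)$ and the coordinates of the
minors of $A$ and of the $d_t$. Their degrees in each $x_l$ are less than some
$\Delta=O(nd)$, and their coefficients have length less than some $\Lambda=\tO(nb)$.
Let $\psi:B\to R_0$ be the Kronecker substitution
$x_l\mapsto\theta^{\Lambda\Delta^{l-1}}$, where $\theta$ is $2$ or $x$. On
polynomials with these bounds it is injective and can be inverted in softly linear
time. So $\psi(\rho(A))$ has the same pivots as $\rho(A)$, and its entries have length
$\tO((nd)^vb)$.

Apply Theorem~\ref{main} to this matrix. Request the $g$ coordinates of $y_{tj_t}$
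for every $t$ and of $y_{tj}$ for every prescribed entry. Written in coordinates and
mapped by $\psi$, equation (\ref{back}) gives the images of $\alpha_t=u_{tj_t}$ one
after another. It then gives the images of the prescribed $u_{tj}$. Each of them, and
each $d_t$, takes $O(1)$ operations in $R_0$. Finally invert $\psi$. For $L$ use
$\widehat A^T$. \qed
\end{proof}

\section{Conclusion}

Over $\Z$ and $K[x]$, the permutations and the diagonal factor of an exact triangular
decomposition have been computed in the time of one matrix product, up to logarithmic
factors and with the growth of the entries taken into account. The complete
decomposition is obtained in time softly linear in its worst-case size. The integer
algorithm uses random choices. We do not know whether the bound of
Theorem~\ref{main}(b) is optimal for intermediate values of $w$.

\section{Example}

The following matrix has the pivots $(1,2)$ and $(3,1)$, with $\alpha_1=2$ and
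$\alpha_2=6$:
\[
\begin{pmatrix}0&2&1\\0&4&2\\3&1&5\end{pmatrix}=
\begin{pmatrix}2&0&0\\4&1&0\\1&0&6\end{pmatrix}
\begin{pmatrix}0&1/2&0\\0&0&0\\1/12&0&0\end{pmatrix}
\begin{pmatrix}6&0&9\\0&2&1\\0&0&1\end{pmatrix}.
\]
To illustrate Lemma~\ref{dig}, take the decimal base $z=10$ and $k=3$, $s=743$,
$u=268$, $y=500$. Then $\varphi(y)=(500,542,219)^T/743$, and
\[
\lambda(u)M_s^{-1}\tau(y)=
\begin{pmatrix}8&6&2\end{pmatrix}
\begin{pmatrix}10&-1&0\\0&10&-1\\3&4&7\end{pmatrix}^{-1}
\begin{pmatrix}6\\7\\7\end{pmatrix}=10+\frac{260}{743},
\]
while $uy/s=180+260/743$.

\begin{thebibliography}{99}

\bibitem{Ba} Bareiss E.H.: Sylvester's identity and multistep integer-preserving
Gaussian elimination. Math. Comp. 22, 565--578 (1968).

\bibitem{BLS} Birmpilis S., Labahn G., Storjohann A.: A fast algorithm for computing
the Smith normal form with multipliers for a nonsingular integer matrix. J. Symbolic
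Comput. 116, 146--182 (2023).

\bibitem{DPS} Dumas J.-G., Pernet C., Sultan Z.: Fast computation of the rank profile
matrix and the generalized Bruhat decomposition. J. Symbolic Comput. 83, 187--210
(2017).

\bibitem{EGV} Eberly W., Giesbrecht M., Villard G.: On computing the determinant and
Smith form of an integer matrix. In: FOCS 2000, 675--685.

\bibitem{Fo} Forney G.D.: Minimal bases of rational vector spaces, with applications
to multivariable linear systems. SIAM J. Control 13, 493--520 (1975).

\bibitem{GG} von zur Gathen J., Gerhard J.: Modern Computer Algebra, 3rd edn.
Cambridge University Press (2013).

\bibitem{Gr} Grigoriev D.: Analogy of Bruhat decomposition for the closure of a cone
of Chevalley group of a classical serie. Soviet Math. Dokl. 23, 393--397 (1981).

\bibitem{GSSV} Gupta S., Sarkar S., Storjohann A., Valeriote J.: Triangular $x$-basis
decompositions and derandomization of linear algebra algorithms over $K[x]$.
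J. Symbolic Comput. 47, 422--453 (2012).

\bibitem{JV} Jeannerod C.-P., Villard G.: Essentially optimal computation of the
inverse of generic polynomial matrices. J. Complexity 21, 72--86 (2005).

\bibitem{LNVZ} Labahn G., Neiger V., Vu T.X., Zhou W.: Rank-sensitive computation of
the rank profile of a polynomial matrix. In: ISSAC 2022. arXiv:2202.09329.

\bibitem{LNZ} Labahn G., Neiger V., Zhou W.: Fast, deterministic computation of the
Hermite normal form and determinant of a polynomial matrix. J. Complexity 42, 44--71
(2017).

\bibitem{Ma13} Malaschonok G.I.: Generalized Bruhat decomposition in commutative
domains. In: CASC 2013, LNCS 8136, 231--242. arXiv:1702.07248.

\bibitem{Ma20} Malaschonok G.I.: LDU factorization. arXiv:2011.04108 (2020).

\bibitem{Ma25} Malaschonok G.I.: LSU factorization. arXiv:2503.13640 (2025).

\bibitem{MJK} Middeke J., Jeffrey D.J., Koutschan C.: Common factors in fraction-free
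matrix decompositions. arXiv:2005.12380 (2020).

\bibitem{SM} Sankowski P., Mucha M.: Fast dynamic transitive closure with lookahead.
Algorithmica 56, 180--197 (2010).

\bibitem{St00} Storjohann A.: Algorithms for Matrix Canonical Forms. PhD thesis, ETH
Z\"urich (2000).

\bibitem{St05} Storjohann A.: The shifted number system for fast linear algebra on
integer matrices. J. Complexity 21, 609--650 (2005).

\bibitem{St09} Storjohann A.: Integer matrix rank certification. In: ISSAC 2009,
333--340.

\bibitem{St15} Storjohann A.: On the complexity of inverting integer and polynomial
matrices. Comput. Complexity 24, 777--821 (2015).

\end{thebibliography}
\end{document}
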